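# Computational Lower Bounds for a Multi-Task Classification Hypothesis Space with Learned Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Georgiopoulos and Anagnostopoulos introduced a hypothesis space for multi-task multiple kernel learning in which the task radii lie in an $\ell_s$ ball and the kernel weights lie in an $\ell_r$ ball. Their generalization bound improves as $s$ decreases to $1$. We determine how much of this improvement survives when computation is limited. Training is a convex problem for $s\ge 2r/(2r-1)$, and it is NP-hard to approximate for every smaller $s$. Below this threshold, excess hinge loss $\gamma$ can be reached in polynomial time by enlarging the radius parameter by a factor $O(\gamma^{-(2/s+1/r-2)})$. Under the Small-Set Expansion Hypothesis, this exponent is optimal. Under the Exponential Time Hypothesis, no polynomial-time bound valid for all $s,r$ is within an almost-polynomial factor of the Empirical Rademacher Complexity. The last result shows that hypercontractive norms of non-negative matrices are hard to approximate when the exponents are part of the input.

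**Keywords:** Multi-task Learning, Kernel Methods, Generalization Bound, Hardness of Approximation

## 1 Introduction

Multi-Task Learning (MTL) fits $T$ classifiers $f=(f_1,\dots,f_T)$ together, so that they can exploit what they have in common. In Multi-Task Multiple Kernel Learning (MT-MKL), they share a combination of $M$ kernels $k_m$, with feature maps $\phi_m$ and $k_m(x,x)\le1$. The early analysis in [2] gives every task the same norm budget. Li, Georgiopoulos and Anagnostopoulos [1] let the budgets be learned. For $s,r\ge1$, their Hypothesis Space (HS) $\mathcal F_{s,r}(R)$ consists of all $f$ with $f_t=\sum_m\langle v_t^m,\phi_m(\cdot)\rangle$ such that

$$\sum_{m=1}^M\frac{\|v_t^m\|^2}{\theta_m}\le\lambda_t^2R\quad\forall t,\qquad\text{for some }\lambda,\theta\succeq0\text{ with }\|\lambda\|_s\le1,\ \|\theta\|_r\le1.\tag{1}$$

Here $0/0=0$. Write $a^*=a/(a-1)$, and suppose that each task has $N$ examples $(x_t^i,y_t^i)$. The Empirical Rademacher Complexity (ERC) is bounded in [1] by

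$$\hat{\mathfrak R}\triangleq E_\sigma\sup_{f\in\mathcal F_{s,r}(R)}\frac2{TN}\sum_{t,i}\sigma_t^if_t(x_t^i)\le\beta\sqrt R,\qquad \beta\triangleq\frac{2}{T\sqrt N}\sqrt{s^*T^{2/s^*}M^{\max\{1/r^*,2/s^*\}}},\tag{2}$$

with logarithmic refinements near $s=1$. The bound is of order $T^{-1/s}$, which favors small $s$. The accompanying Support Vector Machine (SVM) model is

$$\min_{f,b}\ \frac12R(f)+C\sum_{t,i}\big(1-y_t^i(f_t(x_t^i)+b_t)\big)_+,\tag{3}$$

where $R(f)$ is the least $R$ with $f\in\mathcal F_{s,r}(R)$.

Two questions remain in the favored range $s<2$. First, the bound helps only if a hypothesis with small empirical loss can be found. Block coordinate descent is used for this in [1], without a global guarantee. Second, one would like to tighten (2) toward the actual ERC of the sample. The two are compared numerically in [1] only for $s\ge2$, because the maximization inside the ERC is no longer concave below that value.

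We prove lower bounds for both questions. The answer to the first is governed by

$$\kappa\triangleq\frac1s+\frac1{2r}-1 .$$

Training is convex when $\kappa\le0$ and NP-hard to approximate whenever $\kappa>0$. In the latter case, a polynomial-time algorithm can come within $\gamma$ of the optimal loss if it may multiply $R$ by $O(\gamma^{-2\kappa})$. Under the Small-Set Expansion (SSE) Hypothesis, this factor is optimal up to a constant when $s,r>1$, and up to logarithmic factors otherwise.

For the second question, we assume the Exponential Time Hypothesis (ETH). We show that every polynomial-time upper bound valid for all $s,r$ exceeds the ERC on some samples by a factor $T^{1/(\ln\ln T)^{O(1)}}$. All proofs are in the Appendix.

## 2 Attaining the Bound

An input consists of the labels and the rational Gram matrices $K_t^m$. In this section $s$ and $r$ are fixed rational numbers. Define

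$$\hat L(f)\triangleq\frac1{TN}\sum_{t,i}\big(1-y_t^if_t(x_t^i)\big)_+,\qquad \mathrm{OPT}(R)\triangleq\min_{f\in\mathcal F_{s,r}(R)}\hat L(f).$$

Let $s_0\triangleq 2r/(2r-1)$, so that $\kappa=1/s-1/s_0$.

### 2.1 Theoretical Results

We begin with the tractable range. For $r>1$, it extends below $s=2$.

**Theorem 1.** *If $s\ge s_0$, then $\mathcal F_{s,r}(R)$ is convex and (3) is a convex problem. For every $\gamma>0$, a hypothesis $f\in\mathcal F_{s,r}(R)$ with $\hat L(f)\le\mathrm{OPT}(R)+\gamma$ can be found in polynomial time.*

This range cannot be extended.

**Theorem 2.** *If $s<s_0$, there is $\gamma>0$ for which the following problems are NP-hard, even with $N=2$ and $k_m(x,x)=1$:*

*(a) given $R$, find $f\in\mathcal F_{s,r}((1+\gamma)R)$ with $\hat L(f)\le\mathrm{OPT}(R)+\gamma$;*

*(b) given $C$, approximate the optimal value of (3) within a factor $1+\gamma$.*

The next theorem determines how much the HS must be enlarged to make training tractable again. A problem is called *SSE-hard* if it is NP-hard under the SSE Hypothesis, which is recalled in Section A.1.

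**Theorem 3.** *Let $s<s_0$.*

*(a) Given $R$ and $\gamma\in(0,2]$, one can find in polynomial time an $f\in\mathcal F_{s,r}((2/\gamma)^{2\kappa}R)$ with $\hat L(f)\le\mathrm{OPT}(R)+\gamma$.*

*(b) There are $c,c'>0$ such that, for every sufficiently small fixed $\gamma>0$, it is SSE-hard to find $f\in\mathcal F_{s,r}(KR)$ with $\hat L(f)\le\mathrm{OPT}(R)+\gamma$, where*

$$K=\begin{cases}c\,\gamma^{-2\kappa},& s,r>1,\\ \gamma^{-2\kappa}/\ln^{c'}(1/\gamma),&\min\{s,r\}=1.\end{cases}$$

Apart from the confidence term, (2) certifies the error bound $\hat L(f)+\beta\sqrt{R'}$ for $f\in\mathcal F_{s,r}(R')$. Put $\mathcal B\triangleq\beta\sqrt R$. Exact minimization over $\mathcal F_{s,r}(R)$ yields the certificate $\mathrm{OPT}(R)+\mathcal B$. Efficient algorithms obtain a different power of $\mathcal B$.

**Corollary 1.** *Let $1<s<s_0$, $r>1$ and $\mathcal B\le1$. One can find in polynomial time a radius $R'$ and $f\in\mathcal F_{s,r}(R')$ with*

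$$\hat L(f)+\beta\sqrt{R'}\le\mathrm{OPT}(R)+3\mathcal B^{1/(1+\kappa)}.$$

*There is $c>0$ such that the same task with $3$ replaced by $c$ is SSE-hard. This remains true on inputs with $\mathcal B\in[\epsilon,2\epsilon]$, for every sufficiently small fixed $\epsilon>0$.*

### 2.2 Analysis

- The SVM experiments in [1] use $r=1$, for which $s_0=2$. Theorem 2 then covers every $s\in[1,2)$. Unless P = NP, neither block coordinate descent nor any other method is guaranteed to approach the optimum of (3) in polynomial time.

- Among the spaces that can be trained efficiently, the best dependence of (2) on $T$ is $T^{-1/s_0}=T^{-1+1/(2r)}$. For $r=1$ this is $T^{-1/2}$, whereas $s=1$ gives the order $\sqrt{\log T}/T$ in [1].

- The algorithm of Theorem 3(a) simply trains with exponent $s_0$ and a rescaled radius. By part (b), no efficient method designed for a smaller $s$ has a better worst-case exponent.

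- Hardness arises from the interaction of $\lambda$ and $\theta$. If either is fixed, the HS is convex.

- Corollary 1 concerns the certificate provided by (2). It is not a lower bound on the risk of arbitrary learners.

## 3 Tightening the Bound

We now ask how closely an efficiently computable bound can follow the ERC of a given sample.

### 3.1 Theoretical Results

Write $\|A\|_{p\to q}=\max_{\|x\|_p\le1}\|Ax\|_q$. One example per task is enough to encode any non-negative matrix.

**Lemma 1.** *Let $1<s\le2$, $N=1$ and $A_{tm}=k_m(x_t^1,x_t^1)$. Then $\hat{\mathfrak R}=\frac{2\sqrt R}{T}\|A\|_{r\to s^*/2}^{1/2}$. Every $A\in[0,1]^{T\times M}$ occurs in this way.*

We take $r^*=s^*/2=d$, that is,

$$r=\frac d{d-1},\qquad s=\frac{2d}{2d-1}.\tag{4}$$

As $d$ grows, these exponents approach the setting $(s,r)=(1,1)$ favored in [1].

The matrices are constructed as follows. Let $G$ be a graph with $n=hw$ vertices and maximum degree at most $\Delta\ge1$. Partition its vertices into blocks $V_1,\dots,V_h$ of even size $w\ge4$. Rows and columns are indexed by $x,y\in V_1\times\dots\times V_h$. Let $e(x,y)$ be the number of ordered pairs $(u,v)$ for which $x_u$ is adjacent to $y_v$, and set

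$$A(x,y)\triangleq\mathbf 1\{x_u\ne y_u\ \forall u\}\,\exp\big(\tau\,e(x,y)/d\big).\tag{5}$$

Let $\mathrm{mc}(G)$ denote the size of a maximum cut.

**Lemma 2.** *Suppose that some maximum cut of $G$ bisects every block. If $0<\tau\le1/(4\Delta)$ and $d\ge\max\{120\,w\ln w,\,4w\Delta\}$, then*

$$0\le d\ln\|A\|_{d^*\to d}-2h\ln\frac w2-\frac{4\tau}{w^2}\mathrm{mc}(G)\le\frac{2n}{w^2}\Big(9\tau^2\Delta^2+\frac1w\Big).$$

The matrix has only $\exp(n\ln w/w)$ rows, but its norm approximates the maximum cut. This gives the following theorem. An *$\alpha$-tight bound* is a number in $[\hat{\mathfrak R},\alpha\hat{\mathfrak R}]$.

**Theorem 4.** *There are constants $c,c'>0$ for which the following hold, even with $N=1$ and $M=T$.*

*(a) Assume Gap-ETH. For every sufficiently large fixed integer $d$, with $s,r$ as in (4), no algorithm computes a $T^{c/d^2}$-tight bound in time $O(|I|^{cd/\ln^2d})$, where $|I|$ is the input length.*

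*(b) Assume ETH. If $s,r$ are part of the input, no polynomial-time algorithm computes a $T^{1/(\ln\ln T)^{c'}}$-tight bound.*

### 3.2 Analysis

- The proof of (2) starts with Hölder's inequality. For $N=1$, that step replaces $\|A\|_{r\to d}$ by $(\sum_t\|A_t\|_{r^*}^d)^{1/d}$, where $A_t$ is row $t$. Since $\|A_t\|_{r^*}\le\|A\|_{r\to d}$, this already gives a $T^{1/(2d)}$-tight bound. By Theorem 4(a), improving it to $T^{c/d^2}$ requires a running time whose exponent is almost linear in $d$. We do not close the gap between these two factors.

- Theorem 4 does not exclude a polynomial-time algorithm for one fixed pair $(s,r)$. It bounds the degree of such a polynomial from below, and it excludes a single polynomial for all pairs.

- At $r=1$ or $s=1$, the maximization inside the ERC reduces to inspecting columns or rows. At these exponents the ERC is easy to estimate by sampling $\sigma$, although training is hard whenever $s<s_0$.

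## 4 Discussion

### 4.1 Relation to hypercontractive norms

Bhaskara and Vijayaraghavan [7] approximate $\|A\|_{p\to q}$ arbitrarily well in polynomial time when $A$ is non-negative and $p\ge q$. Faster algorithms are now known [8]. For the hypercontractive range $p<q$, they ask for algorithms or hardness results, including for non-negative matrices. The subsequent hardness results [9, 10] use matrices with entries of both signs. See [11] for recent algorithms in that setting.

By Lemma 1, Theorem 4 applies to $\|A\|_{d^*\to d}$ for non-negative $A$. To our knowledge, it is the first inapproximability result for this class. Unlike [9, 10], it needs growing exponents to exclude polynomial time.

### 4.2 Other related works

Statistical bounds for kernel learning and MTL have been sharpened in several directions [3–6]. Those works do not address the computational questions studied here. Convexity conditions similar to Theorem 1 appear in composite kernel learning [12], and the truncation in Theorem 3(a) is Stechkin's classical inequality. Our contribution is the matching lower bounds.

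NP-hardness is known for $\ell_p$ minimization with $p<1$ [13] and for general concave penalties [14]. Those reductions couple the penalized coordinates through the data. Here each example involves only one task, so the coupling must pass through the shared kernel weights.

Several tools come from earlier work. Theorem 3(b) starts from a theorem of Raghavendra, Steurer and Tulsiani [16]. Indexing rows by large tuples follows birthday repetition [18], as used by Manurangsi for densest subgraphs [19]. The indicator in (5) is a tensor power of the interaction matrix of proper colorings. Galanis, Štefankovič and Vigoda [20] related $d^*\to d$ norms to phases of spin systems, and showed that the dominant phases of colorings split the colors in half. Lemma 3 is a known duality [21].

## 5 Conclusions

The HS of [1] can be trained efficiently for $s\ge2r/(2r-1)$ and, unless P = NP, for no smaller $s$. Below this threshold, the radius factor needed for excess loss $\gamma$ has the exact exponent $2\kappa$ under the SSE Hypothesis. Under ETH, no efficiently computable bound for the whole family of spaces stays within an almost-polynomial factor of the ERC.

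## A Appendix

### A.1 Preliminaries

We use three published hardness results.

**Fact 1** [22]. *There is $\gamma_0\in(0,1)$ such that, given an $n$-vertex graph $G$ of maximum degree $3$ and an integer $1\le k\le n$, it is NP-hard to distinguish $\mathrm{vc}(G)\le k$ from $\mathrm{vc}(G)\ge k+\gamma_0n$. Here $\mathrm{vc}$ is the size of a minimum vertex cover.*

The SSE Hypothesis [15] states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, decide whether some set of measure $\delta$ has edge expansion at most $\eta$, or every such set has edge expansion at least $1-\eta$.

For a regular graph, let $W$ be its random-walk matrix and $\mu$ the uniform probability measure on its vertices. Inner products and $L_p$ norms of functions on this graph are taken with respect to $\mu$. Let $\Gamma_\rho(\alpha)$ be the probability that two $\rho$-correlated standard Gaussians both lie in a fixed half-line of measure $\alpha$.

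**Fact 2** ([16]; stated for regular graphs in [17]). *For every integer $q\ge2$ and all small $\epsilon,\eta>0$, it is SSE-hard to distinguish the following cases.*

- *Yes: the vertices split into $q$ sets $S$ of measure $1/q$, each with $\langle1_S,W1_S\rangle\ge(1-2\epsilon)\mu(S)$.*
- *No: every set $S$ satisfies $\langle1_S,W1_S\rangle\le\Gamma_{1-\epsilon/2}(\mu(S))+\eta$.*

We fix $\epsilon\le1/4$ in Fact 2. Gaussian hypercontractivity gives $\Gamma_\rho(\alpha)\le\alpha^{2/(1+\rho)}$. Hence, for an absolute constant $c_0\in(0,1]$, the No case implies

$$\langle1_S,W1_S\rangle\le\mu(S)^{1+c_0}+\eta\qquad\forall S.\tag{6}$$

ETH [24] states that, for some $\delta>0$, 3-SAT with $n$ clauses cannot be solved in time $O(2^{\delta n})$. Gap-ETH [26] asserts the same for distinguishing satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses. The next fact follows from the linear-size reductions of [23]. In the case of ETH, it also uses the nearly linear PCP of [25].

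**Fact 3.** *There are $\Delta,\delta_1,c_1>0$ and $\gamma_1\in(0,1)$ with the following property. Given an $n$-vertex graph of maximum degree $\Delta$ and a number $k$, one cannot distinguish $\mathrm{mc}(G)\ge k$ from $\mathrm{mc}(G)\le k-\gamma_1n$ in time $O(2^{\delta_1n})$ under Gap-ETH, or in time $O(2^{n/\ln^{c_1}n})$ under ETH.*

For $j\ge1$ we have $\min\{1,z/j\}\ge\min\{1,z\}/j$. Replacing $f$ by $f/j$ therefore shows

$$1-\mathrm{OPT}(j^2R)\le j\,(1-\mathrm{OPT}(R)).\tag{7}$$

Likewise, multiplying $C$ by $j$ multiplies the value of (3) by at most $j$. The values of $R$ and $C$ in our reductions can thus be rounded to nearby rationals without closing the gaps.

We also need two lemmas. Below, $H$ denotes entropy and $I$ denotes mutual information, both in nats.

**Lemma 3.** *For a non-zero, non-negative matrix $A$ and $d>1$,*

$$d\ln\|A\|_{d^*\to d}=\max\big\{d\,E\ln A(X,Y)+H(X)+H(Y)-d\,I(X;Y)\big\},$$

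*where the maximum is over all joint laws on the support of $A$.*

*Proof.* By duality, the norm is the maximum of $\sum_{x,y}A(x,y)P_x^{1/d^*}Q_y^{1/d^*}$ over probability vectors $P,Q$. By the Gibbs variational principle, the logarithm of this sum is the maximum over joint laws of

$$E\ln A(X,Y)+H(X,Y)+\tfrac1{d^*}E(\ln P_X+\ln Q_Y).$$

For a fixed joint law, the best $P,Q$ are its marginals. Substituting them and multiplying by $d$ proves the claim. ∎

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that (6) holds with $\eta\le B^{-4}$, where $B\ge1$. Let $p\in(1,2]$ and $\ell=\lceil C_0\ln p^*\rceil$. If $0\le g\le B$ and $\|g\|_{L_p}\le1$, then $\|W^\ell g\|_{L_2}\le C_0^\ell$.*

*Proof.* Put $\omega=(1+c_0)/(2+c_0)>1/2$ and fix $p_0\in(1/\omega,2)$. Suppose $\mu(S)\le a$ and $\mu(U)\le b$, where $B^{-2}\le a\le b\le1$. Applying (6) to $S\cup U$ and then taking a weighted geometric mean gives

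$$\langle1_S,W1_U\rangle\le\min\{a,\,5b^{1+c_0}\}\le5(ab)^\omega .$$

Since $W$ is symmetric, the last bound holds in either order of $a$ and $b$.

Let $g,g'$ take values in $[0,B]$ and have $L_{p_0}$ norm at most $1$. Their level sets at height $x\le B$ have measure at most $\min\{1,x^{-p_0}\}$, and this number is at least $B^{-2}$. Integrating over both heights gives

$$\langle g,Wg'\rangle\le5\Big(\int_0^\infty\min\{1,x^{-p_0\omega}\}\,dx\Big)^2\triangleq C_1<\infty .$$

The choice $g'=Wg$ is admissible, so $\|Wg\|_{L_2}\le C_1$. This handles $p\ge p_0$.

For $p<p_0$, put $\vartheta=p_0^*/p^*\in(0,1)$. Then $g=(g^p)^{1-\vartheta}(g^{p/p_0})^\vartheta$. Define $p_1$ by $1/p_1=1-\vartheta/2$. Applying Hölder's inequality first to each row of $W$ and then to $\mu$ gives

$$\|Wg\|_{L_{p_1}}\le\|W(g^p)\|_{L_1}^{1-\vartheta}\,\|W(g^{p/p_0})\|_{L_2}^{\vartheta}\le C_1 .$$

Thus $Wg/C_1$ satisfies the hypotheses with exponent $p_1$, where $p_1^*=(2/p_0^*)\,p^*$. Because $p_0^*>2$, the exponent reaches $p_0$ after $O(\ln p^*)$ repetitions. One more step gives the $L_2$ bound, and further applications of $W$ do not increase the $L_2$ norm. ∎

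### A.2 Proof to Theorem 1

Put $a_t=\lambda_t^s$ and $z_m=\theta_m^r$. The budgets become the linear constraints $\sum_ta_t\le1$ and $\sum_mz_m\le1$.

For $s\ge2$, constraint (1) reads $\sum_m\|v_t^m\|^2/z_m^{1/r}\le Ra_t^{2/s}$, whose right side is concave. For $s_0\le s<2$, it reads

$$\sum_m\frac{\|v_t^m\|^2}{z_m^{1/r}a_t^{2/s-1}}\le Ra_t .$$

The exponents in this denominator are non-negative and sum to $1+2\kappa\le1$, so the denominator is concave. The function $\|v\|^2/y$ is jointly convex and non-increasing in $y$. In both cases, the constraint is therefore jointly convex in $(v,a,z)$.

It follows that $\mathcal F_{s,r}(R)$ is convex. The regularizer $R(f)$ is the squared gauge of $\mathcal F_{s,r}(1)$, so it is convex too.

Only the projection of $v_t^m$ onto the span of the $N$ corresponding feature vectors matters. Minimizing $\hat L$ is thus an explicit convex program in $O(TMN)$ variables over a bounded, strictly feasible region. The ellipsoid method solves it to additive accuracy $\gamma$ in polynomial time. ∎

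### A.3 Proof to Theorem 2

**The sample.** Given $A\in[0,1]^{T\times M}$, give task $t$ two examples $x_t^\pm$ with labels $\pm1$ and

$$\phi_m(x_t^\pm)=\big(\pm\sqrt{A_{tm}},\ \sqrt{1-A_{tm}}\big).$$

The Gram entries are $1$ and $1-2A_{tm}$. Under (1), the quantity $(f_t(x_t^+)-f_t(x_t^-))/2$ is at most $\sqrt R\lambda_t\sqrt{(A\theta)_t}$. This value is attained using only the first coordinates. By convexity of the hinge loss, neither the second coordinates nor a bias can lower the loss. Hence, with or without biases,

$$Z(R)\triangleq T(1-\mathrm{OPT}(R))=\max_{\lambda,\theta}\sum_t\min\Big\{1,\sqrt R\lambda_t\sqrt{(A\theta)_t}\Big\}.\tag{8}$$

Entries larger than $1$ are harmless, since we may divide $A$ by a constant and multiply $R$ and $C$ by it.

**A scalar inequality.** Let $\nu=1/(1+\kappa)<1$, so that $\nu/s+\nu/(2r)=1$. For $\lambda,z\ge0$, the weighted AM–GM inequality gives

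$$\min\{1,\lambda\sqrt z\}\le(\lambda\sqrt z)^\nu\le\frac\nu s\lambda^s+\frac\nu{2r}z^r.\tag{9}$$

Equality throughout requires $\lambda\sqrt z\in\{0,1\}$ and $\lambda^s=z^r$. It therefore holds only at $(0,0)$ and $(1,1)$.

Let $\psi(z)\ge0$ be the minimum over $\lambda$ of the right side of (9) minus the left side. The minimum is attained where $\lambda^s\le s/\nu$. Thus $\psi$ is continuous, and it is positive on $(0,1)$.

Set $\epsilon=\gamma_0/12$ and $\Lambda=\lceil\epsilon^{-2}\rceil$. Choose an integer $L$ with $L\psi\ge1$ on the compact interval $[\epsilon/\Lambda,(1+\epsilon)^{-1/r}]$. Then

$$\mathbf 1\{z\ge\epsilon/\Lambda\}\le(1+\epsilon)z^r+L\psi(z)\qquad\forall z\ge0.\tag{10}$$

**The reduction.** Take $G=(V,E)$ and $k$ from Fact 1, and create one kernel per vertex. Each vertex $v$ contributes $L$ tasks with row $e_v$. Each edge $\{v,v'\}$ contributes one task with row $\Lambda(e_v+e_{v'})$. Thus $T=Ln+|E|=O(n)$. Put

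$$P_0=Lk+|E|\Lambda^{-s/2},\qquad R_0=P_0^{2/s}k^{1/r},\qquad Z_0=Lk+|E|.$$

For $R\ge0$, let $u=(R/R_0)^{\nu/2}$. After rescaling $\lambda$ and $\theta$, formula (8) becomes the maximum of $\sum_t\min\{1,\lambda_t\sqrt{(A\theta)_t}\}$ subject to

$$\sum_t\lambda_t^s\le uP_0,\qquad\sum_v\theta_v^r\le uk .$$

**Completeness.** Let $S$ be a vertex cover of size exactly $k$, and take $\theta=1_S$. Set $\lambda_t=1$ for the tasks of vertices in $S$, $\lambda_t=\Lambda^{-1/2}$ for edge tasks, and $\lambda_t=0$ otherwise. This is feasible for $u=1$ and gives $Z(R_0)\ge Z_0$.

**Soundness.** Suppose $\mathrm{vc}(G)\ge k+\gamma_0n$, and take an optimal pair $\lambda,\theta$ for some $R$. Let $S=\{v:\theta_v\ge\epsilon/\Lambda\}$ and $\Psi=\sum_v\psi(\theta_v)$. By (10),

$$|S|\le(1+\epsilon)uk+L\Psi.$$

The tasks contribute as follows.

- A task of vertex $v$ contributes at most $\frac\nu s\lambda_t^s+\frac\nu{2r}\theta_v^r-\psi(\theta_v)$.
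- An edge covered by $S$ contributes at most $1$.
- An uncovered edge has $(A\theta)_t\le2\epsilon$, so by (9) it contributes at most $\frac\nu s\lambda_t^s+2\epsilon$.

At least $\mathrm{vc}(G)-|S|$ edges are uncovered. Summing gives

$$Z(R)\le\frac\nu s uP_0+\frac\nu{2r}uLk-L\Psi+|E|-\mathrm{vc}(G)+|S|+2\epsilon|E| .$$

Put $P=(L+1)k+3\epsilon n$. Using the bound on $|S|$, together with $\Lambda^{-s/2}\le\epsilon$, $|E|\le3n/2$ and $k\le n$, we get

$$Z(R)\le uP+|E|-\mathrm{vc}(G)+3\epsilon n\le Z_0-\frac{\gamma_0n}2+(u-1)P.$$

By concavity, $u-1\le\frac\nu2(R/R_0-1)$. Therefore

$$Z(R)\le Z_0-\frac{\gamma_0n}2+\frac{\nu P}2\Big(\frac R{R_0}-1\Big)\qquad\forall R\ge0.\tag{11}$$

Since $P$ and $T$ are $O(n)$, a small constant $\gamma$ gives $Z((1+\gamma)R_0)<Z_0-\gamma T$. This proves (a).

For (b), take $C=R_0/(2\nu P)$. The optimal value of (3), divided by $2C$, equals

$$\min_{R\ge0}\Big\{\frac{\nu P}2\frac R{R_0}+T-Z(R)\Big\}.$$

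In the first case of Fact 1, this is at most $J_0\triangleq\nu P/2+T-Z_0=O(n)$. In the second, (11) shows that it is at least $J_0+\gamma_0n/2$. ∎

### A.4 Proof to Theorem 3

**(a)** Take a minimizer in $\mathcal F_{s,r}(R)$ with radii $\lambda$. Replace $f_t$ and $\lambda_t$ by $0$ whenever $\lambda_t^s>2/(\gamma T)$. At most $\gamma T/2$ tasks are affected, so $\hat L$ increases by at most $\gamma/2$. The remaining radii satisfy

$$\|\lambda\|_{s_0}\le\|\lambda\|_\infty^{1-s/s_0}\le\big(2/(\gamma T)\big)^\kappa .$$

The modified hypothesis thus lies in $\mathcal F_{s_0,r}((2/(\gamma T))^{2\kappa}R)$. By Theorem 1, we can minimize over this space to accuracy $\gamma/2$. Since $\|\lambda\|_s\le T^\kappa\|\lambda\|_{s_0}$ for all $\lambda$, this space is contained in $\mathcal F_{s,r}((2/\gamma)^{2\kappa}R)$.

**(b)** Let $B=8/\gamma$. If $s,r>1$, put $p=\min\{s,r\}$, which is less than $2$. Otherwise define $p$ by $p^*=\ln B$. Set

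$$\ell=\lceil C_0\ln p^*\rceil,\qquad q=\big\lfloor4^{-\ell}/(2\gamma)\big\rfloor .$$

In the first case $\ell$ does not depend on $\gamma$. In the second, $\ell=O(\ln\ln(1/\gamma))$. In both cases $q\ge2$ for small $\gamma$. Take a graph from Fact 2 with this $q$ and $\eta=B^{-4}$, and let $n$ be its number of vertices.

Create one task and one kernel per vertex. The examples of task $t$ are all $N$ walks of length $2\ell$ starting at $t$, each with label $+1$. Let $m(x)$ be the last vertex of a walk $x$. Define $\phi_m(x)=e_x$ if $m(x)=m$ and $\phi_m(x)=0$ otherwise, where the vectors $e_x$ are orthonormal. The instance has polynomial size. The values that (1) permits on the sample are exactly those with

$$\sum_i\frac{f_t(x_t^i)^2}{\theta_{m(x_t^i)}}\le\lambda_t^2R .\tag{12}$$

Set $R=N(n/q)^{2+2\kappa}$.

**Completeness.** Let $S$ be one of the $q$ sets in the Yes case. Take $\lambda=|S|^{-1/s}1_S$ and $\theta=|S|^{-1/r}1_S$. Predict $1$ on walks that start and end in $S$, and $0$ elsewhere. This satisfies (12). Jensen's inequality for the spectral measure of $W$ gives

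$$1-\mathrm{OPT}(R)\ge\langle1_S,W^{2\ell}1_S\rangle\ge\mu(S)\Big(\frac{\langle1_S,W1_S\rangle}{\mu(S)}\Big)^{2\ell}\ge\frac{4^{-\ell}}q\ge2\gamma .$$

**Soundness.** Let $f\in\mathcal F_{s,r}(KR)$. Normalize its weights as $\bar\lambda=n^{1/s}\lambda$ and $\bar\theta=n^{1/r}\theta$, so that $\|\bar\lambda\|_{L_s}\le1$ and $\|\bar\theta\|_{L_r}\le1$. With $\Omega=\sqrt K\,q^{-1-\kappa}$, constraint (12) at radius $KR$ becomes

$$\frac1N\sum_i\frac{f_t(x_t^i)^2}{\bar\theta_{m(x_t^i)}}\le\Omega^2\bar\lambda_t^2 .$$

Let $g=\bar\lambda\,\mathbf 1\{\bar\lambda\le B\}$ and $g'=\bar\theta\,\mathbf 1\{\bar\theta\le B\}$. Both endpoints of a random example are uniformly distributed. By Markov's inequality, at most a $2/B$ fraction of the examples have $\bar\lambda_t>B$ or $\bar\theta_{m(x)}>B$. Each example contributes $\min\{1,f_t(x)\}\le1$ to the average $1-\hat L(f)$. Applying Cauchy–Schwarz to the remaining examples, first within tasks and then across tasks, gives

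$$1-\hat L(f)\le\frac2B+\Omega\,\big\langle g,\sqrt{W^{2\ell}g'}\big\rangle\le\frac2B+\Omega\,\|g\|_{L_1}^{1/2}\,\langle W^\ell g,W^\ell g'\rangle^{1/2}.$$

Both $g$ and $g'$ have $L_1$ norm at most $1$ and $L_p$ norm at most $e$. The latter is immediate if $p=\min\{s,r\}$. Otherwise it follows from $\|g\|_{L_p}\le B^{1/p^*}\|g\|_{L_1}^{1/p}$. Applying Lemma 4 to $g/e$ and $g'/e$ yields

$$1-\hat L(f)\le\gamma/4+e\,C_0^\ell\,\Omega .$$

The right side is less than $\gamma$ whenever $\sqrt K\le\gamma q^{1+\kappa}/(2eC_0^\ell)$. Since $q\ge4^{-\ell-1}/\gamma$ and $\kappa\le1/2$, this permits $K=\gamma^{-2\kappa}C_2^{-\ell}$ for an absolute constant $C_2$. The two bounds on $\ell$ give the two values of $K$ in the theorem.

An algorithm with the stated guarantee returns loss at most $1-\gamma$ in the Yes case and greater than $1-\gamma$ in the No case. It therefore distinguishes them. ∎

### A.5 Proof to Corollary 1

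For the upper bound, apply Theorem 3(a) with $\gamma=2\mathcal B^{1/(1+\kappa)}$. The new complexity term is $(2/\gamma)^\kappa\mathcal B=\mathcal B^{1/(1+\kappa)}$.

For the lower bound, let $K=c\gamma^{-2\kappa}$ be as in Theorem 3(b), and choose $\gamma$ so that $\epsilon\sqrt K=\gamma$. Then $\gamma=\Theta(\epsilon^{1/(1+\kappa)})$.

The instance of Section A.4 has $2\sqrt n\,q^{-1-\kappa}\le\mathcal B\le\mathrm{poly}(n)$, so $\mathcal B\ge\epsilon$ for large $n$. Repeating every example four times halves $\mathcal B$ and leaves $\hat L$ unchanged. We can thus arrange $\mathcal B\in[\epsilon,2\epsilon]$ with polynomial size.

In the Yes case, $\mathrm{OPT}(R)+\gamma\le1-\gamma$. In the No case, every certificate exceeds $1-\gamma$. For $R'\le KR$, this was shown above. For $R'=j^2KR$ with $j>1$, inequality (7) gives $\hat L(f)>1-j\gamma$, while $\beta\sqrt{R'}\ge j\epsilon\sqrt K=j\gamma$. A certificate of value at most $\mathrm{OPT}(R)+\gamma$ therefore distinguishes the two cases. ∎

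### A.6 Proof to Lemma 1

For fixed $\lambda,\theta$ and any signs, the largest value of $\sigma_t^1f_t(x_t^1)$ is $\sqrt R\lambda_t\sqrt{(A\theta)_t}$. Maximizing the sum over $\lambda$ gives $\sqrt R\,\|A\theta\|_{s^*/2}^{1/2}$. Since $A$ is non-negative, maximizing over $\theta\succeq0$ gives the operator norm. Any $A$ is realized by $\phi_m(x_t^1)=\sqrt{A_{tm}}$. ∎

### A.7 Proof to Lemma 2

By Lemma 3, $d\ln\|A\|_{d^*\to d}$ is the maximum of

$$F\triangleq\tau E\,e(X,Y)+H(X)+H(Y)-d\,I(X;Y)$$

over joint laws under which $X_u\ne Y_u$ for all $u$.

**Lower bound.** Let $S$ be one side of a maximum cut that bisects every block. Take all coordinates independent, with $X_u$ uniform on $V_u\cap S$ and $Y_u$ uniform on $V_u\setminus S$. Then $F=2h\ln(w/2)+4\tau\,\mathrm{mc}(G)/w^2$.

**Decoupling.** For the upper bound, consider any admissible joint law. Define random vectors $P,Q\in\mathbb R^n$ by

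$$P_i=\Pr(X_u=i\mid X_{<u}),\qquad Q_i=\Pr(Y_u=i\mid Y_{<u})\qquad(i\in V_u).$$

Let $\iota_u=I(X_u;Y\mid X_{<u})$ and $\iota'_v=I(Y_v;X\mid Y_{<v})$. By the chain rule, each of these two sequences sums to $I(X;Y)$.

Fix $u,v$ and put $U=(X_{<u},Y_{<v})$. Compare the law of $(U,X_u,Y_v)$ with the law in which, given $U$, the last two coordinates are drawn independently from $P|_{V_u}$ and $Q|_{V_v}$. The relative entropy of the former with respect to the latter is

$$\big[H(X_u\mid X_{<u})-H(X_u\mid U)\big]+\big[H(Y_v\mid Y_{<v})-H(Y_v\mid U,X_u)\big]\le\iota_u+\iota_v' .$$

Let $\mathcal E\subseteq V_u\times V_v$ and $a\in\mathbb R$. The Gibbs variational principle and $\ln(1+x)\le x$ give

$$a\Pr\big((X_u,Y_v)\in\mathcal E\big)\le\iota_u+\iota'_v+(e^a-1)\,E\sum_{(i,j)\in\mathcal E}P_iQ_j .\tag{13}$$

First take $u=v$ and let $\mathcal E$ be the diagonal. The left side of (13) is zero. Letting $a\to-\infty$ and summing over $u$ gives

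$$E\,P^\top Q\le2I(X;Y).$$

Next take $a=\tau$ and let $\mathcal E$ be the set of adjacent pairs. Sum over those $(u,v)$ for which $\mathcal E$ is non-empty. Each block occurs at most $w\Delta$ times in each position. Write $G$ also for the adjacency matrix, and put $\tau'=e^\tau-1$. Then

$$\tau E\,e(X,Y)\le2w\Delta\,I(X;Y)+\tau'E\,P^\top GQ .$$

Since $2w\Delta\le d/2$, these two inequalities and the chain rule for entropy imply

$$F\le E\Big[-\sum_iP_i\ln P_i-\sum_iQ_i\ln Q_i-\frac d4P^\top Q+\tau'P^\top GQ\Big].\tag{14}$$

**Rounding to a cut.** We bound the bracket in (14) for each realization. Put $\xi=wP/2$ and $\zeta=wQ/2$. Their entries lie in $[0,w/2]$, and $\sum_i(\xi_i+\zeta_i-1)=0$. With $\varphi(x)=x-x\ln x$, the bracket equals

$$2h\ln\frac w2+\frac2w\sum_iJ(\xi_i,\zeta_i)+\frac{4\tau'}{w^2}\xi^\top G\zeta,\qquad J(x,y)\triangleq\varphi(x)+\varphi(y)-1-\frac d{2w}xy .\tag{15}$$

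We claim that

$$J(x,y)\le\frac1{w^2}-\frac{(x-1)^2+y^2}w\qquad\text{for }0\le y\le x\le w/2.\tag{16}$$

If $x<1/20$, then $J\le2\varphi(1/20)-1<-1/2$ and $(x-1)^2+y^2\le1$, so (16) holds.

If $x\ge1/20$, then $\frac d{2w}x\ge3\ln w\ge1+2\ln w$. Since $\max_y\{\varphi(y)-2y\ln w\}=w^{-2}$, we have

$$\varphi(y)-\frac d{2w}xy\le w^{-2}-y\le w^{-2}-y^2/w .$$

Moreover, $\varphi(1)=1$, $\varphi'(1)=0$ and $\varphi''\le-2/w$ on $(0,w/2]$. Hence $\varphi(x)-1\le-(x-1)^2/w$. Adding the two estimates proves (16).

Let $\chi_i=\mathbf 1\{\xi_i\ge\zeta_i\}$ and $D^2=\|\xi-\chi\|_2^2+\|\zeta-(\mathbf 1-\chi)\|_2^2$. By (16) and the symmetry of $J$,

$$\sum_iJ(\xi_i,\zeta_i)\le n/w^2-D^2/w .$$

The number $\chi^\top G(\mathbf 1-\chi)$ is the size of a cut. Also $\|G\|_{2\to2}\le\Delta$ and $\|\chi\|_2^2+\|\mathbf 1-\chi\|_2^2=n$. Expanding around $\chi$ and $\mathbf 1-\chi$ therefore gives

$$\xi^\top G\zeta\le\mathrm{mc}(G)+\Delta\sqrt n\,D+\Delta D^2/2 .$$

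We have $\tau'\le\tau+\tau^2\le2\tau$, so $\tau'\Delta\le1/2$. Thus (15) is at most

$$2h\ln\frac w2+\frac2{w^2}\Big[\frac nw+2\tau'\mathrm{mc}(G)+2\tau'\Delta\sqrt n\,D-\frac{D^2}2\Big].$$

The last two terms in this bracket sum to at most $2(\tau')^2\Delta^2n\le8\tau^2\Delta^2n$. Since $\mathrm{mc}(G)\le\Delta n/2$, we also have $2\tau'\mathrm{mc}(G)\le2\tau\,\mathrm{mc}(G)+\tau^2\Delta n$. Together these give the upper bound. ∎

### A.8 Proof to Theorem 4

Given a large integer $d$, let $w$ be the largest even integer with $120\,w\ln w\le d$. Then $w=\Theta(d/\ln d)$ and $d\ge4w\Delta$.

Take an instance of Fact 3 with at least $w$ vertices. Add isolated vertices until their total number is a multiple of $w/2$, and form two disjoint copies of the resulting graph. Partition the vertices into blocks of size $w$, keeping the two copies of each vertex together. A maximum cut in one copy, combined with its complement in the other, is a maximum cut that bisects every block. The number of vertices has grown by a factor of at most $4$. After halving $\gamma_1$, we keep the notation $G,n,\gamma_1$ for the new instance.

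Let $L=\lceil18\Delta^2/\gamma_1\rceil$ and $\tau=d\ln(1+1/(Ld))$. Then $1/(2L)\le\tau\le1/L$, and the entries of (5) are rationals with $O(h^2\ln d)$ bits. For large $d$ we also have $w\ge2/(\tau\gamma_1)$.

By Lemma 2, the two cases of Fact 3 are separated by explicit thresholds for $d\ln\|A\|_{d^*\to d}$. These thresholds differ by at least

$$\frac{4\tau\gamma_1n}{w^2}-\frac{2n}{w^2}\Big(9\tau^2\Delta^2+\frac1w\Big)\ge\frac{2\tau\gamma_1n}{w^2}.$$

Divide $A$ by its largest entry and apply Lemma 1 with $R=1$. We obtain a sample with $T=M=w^h$, so that

$$\ln T=\frac{n\ln w}w=\Theta\Big(\frac{n\ln^2d}d\Big).$$

The corresponding thresholds for the ERC have ratio at least

$$\exp\Big(\frac{\tau\gamma_1n}{dw^2}\Big)=T^{\tau\gamma_1/(dw\ln w)}\ge T^{60\gamma_1/(Ld^2)}.$$

Hence, for a sufficiently small absolute constant $c$, a $T^{c/d^2}$-tight bound distinguishes the two cases. Constructing the sample takes time $T^2\,\mathrm{poly}(n,\ln d)$.

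For (a), the reduction and the assumed algorithm together take time $2^{O(cn+n\ln^2d/d)}$. For small $c$ and large $d$, this contradicts the Gap-ETH part of Fact 3.

For (b), take $d=\Theta(\ln^{c_1+3}n)$. Then $\ln T=o(n/\ln^{c_1}n)$ and $\ln\ln T=\Theta(\ln n)$. For a large enough constant $c'$, we have $1/(\ln\ln T)^{c'}\le c/d^2$. A polynomial-time algorithm would therefore distinguish the two cases in time $2^{o(n/\ln^{c_1}n)}$, contradicting the ETH part of Fact 3. ∎
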